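# Sharp and Nearly Sharp Error Constants for Weighted ℓ₁-Minimization With Partial Support Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter studies the best constants in the error bound $C_1\epsilon+C_2E$ for weighted ℓ₁-minimization with a support estimate. If the order is high enough and the isometry constant $\delta$ and the orthogonality constant satisfy an explicit inequality, we obtain $C_1=2/\sqrt{1-\delta}$, the least possible value. Without weights, this covers $\delta_{2k}\le 2/\sqrt{13}$. We also prove a bound in terms of the isometry constant alone. When the order is at least the size of the union of the true and estimated supports, this bound is sharp up to a shift of five in the order. Without noise it is sharp for minimizers, and with noise for feasible points whose objective is at most that of the signal. Sharpness refers to matrices whose columns need not be normalized, and to weights that do not vanish on the whole true support. Finally, we reduce the noise constant of Yu and Baek throughout the range of their theorem when $\delta>0$.**

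***Index Terms*—Compressive sensing, optimal constants, partial support information, weighted ℓ₁-minimization.**

## I. Introduction

Compressive sensing seeks a nearly sparse signal $\mathbf x\in\mathbb R^n$ from measurements

$$\mathbf y=\mathbf{Ax}+\mathbf e,\qquad \mathbf A\in\mathbb R^{m\times n},\quad\|\mathbf e\|_2\le\epsilon. \tag{1}$$

Guarantees are commonly stated through two constants introduced in [1].

*Definition 1:* (RIC). The restricted isometry constant $\delta_s$ is the least number such that $\big|\|\mathbf{Au}\|_2^2-\|\mathbf u\|_2^2\big|\le\delta_s\|\mathbf u\|_2^2$ for all $s$-sparse $\mathbf u$.

*Definition 2:* (ROC). The restricted orthogonality constant $\theta_{s,b}$ is the least number such that $|\langle\mathbf{Au},\mathbf{Av}\rangle|\le\theta_{s,b}\|\mathbf u\|_2\|\mathbf v\|_2$ for all $s$-sparse $\mathbf u$ and $b$-sparse $\mathbf v$ with disjoint supports.

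To use an estimate of the support, Friedlander *et al.* [2] analyzed the program

$$\min_{\mathbf u}\ \|\mathbf u\|_{1,\mathbf w}:=\sum_iw_i|u_i|\quad\text{subject to }\|\mathbf{Au}-\mathbf y\|_2\le\epsilon. \tag{2}$$

Let $E$ be the weighted ℓ₁-norm of $\mathbf x$ outside its $k$ largest entries. Write $\delta=\delta_{k+a}$ and $\theta=\theta_{k+a,b}$. For suitable $a,b$ and a coefficient $\gamma_0$, recalled in Section IV, Yu and Baek [3] proved that $\delta+\gamma_0\theta<1$ limits the error to $C_1\epsilon+C_2E$, where

$$C_1=\frac{2\sqrt{(1+\gamma_0^2)(1+\delta)}}{1-\delta-\gamma_0\theta},\qquad C_2=\frac2{\sqrt b}\left(1+\frac{\theta\sqrt{1+\gamma_0^2}}{1-\delta-\gamma_0\theta}\right). \tag{3}$$

Later work mainly weakened the condition on $\mathbf A$. Without weights, Cai and Zhang [4] found the sharp condition $\delta_{tk}<\sqrt{1-1/t}$ for $t\ge4/3$, and Zhang and Li [5] treated $t<4/3$. Chen and Li gave weighted conditions on the high-order RIC [6] and on the low-order RIC and ROC [7]. Ge, Chen and Ng [8], [9] treated weighted $\ell_p$-minimization. The sharpness results in this literature concern the condition. To our knowledge, they leave the best error constants undetermined.

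In this letter we address those constants. Theorem 2.1 gives the optimal $C_1$ in an explicit range, using the optimality condition of (2). Theorems 2.3 and 3.1 determine the best noiseless $C_2$ for a given RIC, up to a shift of five in the order, provided the order covers both supports. The closest earlier bounds are those of [3], [4] and [6].

Several tools are borrowed. Averaging over sparse vectors, comparing two quadratic expressions, and using projections as counterexamples come from [4]. We also use dependent rounding [10], and our selection probabilities resemble those behind the $k$-support norm [11]. Optimality conditions are a standard tool for the Lasso [12].

Section II proves the upper bounds. Section III gives lower bounds and comparisons. Section IV covers the full range of [3] and Gaussian noise, and Section V concludes.

## II. Error Bounds for the Weighted ℓ₁-Minimization

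The vector $\mathbf u_S$ agrees with $\mathbf u$ on $S$ and vanishes elsewhere, and $t_+=\max\{t,0\}$. Let $T_0$ index $k$ largest entries of $\mathbf x$ in magnitude. The estimate $T$ has $|T|=l$ and $|T\cap T_0|=\alpha l$. The weights are $w\in[0,1]$ on $T$ and $1$ elsewhere. Put

$$K=\sum_{i\in T_0}w_i^2=k-(1-w^2)\alpha l,\qquad \phi=\sum_{i\notin T_0}(1-w_i)=(1-w)(1-\alpha)l.$$

Throughout we assume (1), $K>0$ and $\|\mathbf x_{T_0^c}\|_{1,\mathbf w}\le E$. The columns of $\mathbf A$ need not have unit norm.

Call $\mathbf x^*$ a *descent point* if it is feasible for (2) and $\|\mathbf x^*\|_{1,\mathbf w}\le\|\mathbf x\|_{1,\mathbf w}$. Every solution is a descent point. By the triangle inequality, the error $\mathbf h=\mathbf x^*-\mathbf x$ of a descent point satisfies

$$\|\mathbf{Ah}\|_2\le2\epsilon,\qquad D(\mathbf h):=\|\mathbf h_{T_0^c}\|_{1,\mathbf w}-\|\mathbf h_{T_0}\|_{1,\mathbf w}\le2E. \tag{4}$$

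**Theorem 2.1:** Let $a>\phi$ be an integer and $s=k+a$. Suppose $\delta_s\le\delta<1$ and $\theta_{s,a}\le\theta$, where $\theta=\infty$ is allowed. Define

$$\gamma=\frac{\sqrt{Ka}}{a-\phi},\qquad\kappa=\min\left\{\frac{\delta}{\sqrt{1-\delta^2}},\ \frac{2\theta}{1-\delta}\right\}.$$

If $\gamma\le1$ and $\kappa\gamma<1$, then every solution $\mathbf x^*$ of (2) satisfies

$$\|\mathbf x-\mathbf x^*\|_2\le\max\left\{1,\frac1{3(1-\kappa\gamma)}\right\}\frac{2\epsilon}{\sqrt{1-\delta}}+\frac{2\sqrt{a(1+\kappa^2)}}{(a-\phi)(1-\kappa\gamma)}\,E. \tag{5}$$

In particular, $C_1=2/\sqrt{1-\delta}$ whenever $\gamma\le1$ and

$$\delta+3\gamma\theta\le1\qquad\text{or}\qquad\delta\le2/\sqrt{4+9\gamma^2}. \tag{6}$$

This is the constant one would get if the error were known to be $s$-sparse. Section III shows that it cannot be lowered.

*Proof:* We use the dependent rounding scheme of [10].

**Lemma 2.2:** For $\boldsymbol\pi\in[0,1]^d$ there is a random $\boldsymbol\chi\in\{0,1\}^d$ with $\mathbb E\boldsymbol\chi=\boldsymbol\pi$ and $\sum\chi_i\le\lceil\sum\pi_i\rceil$. Moreover, $\mathbb EQ(\boldsymbol\chi)\ge Q(\boldsymbol\pi)$ for every quadratic form $Q$ that is nonnegative on 2-sparse vectors.

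To see this, take two fractional coordinates and transfer mass between them until one reaches $0$ or $1$. Choose the direction randomly so that the step has mean zero. Repeat until at most one fractional coordinate remains, and round it without bias. Each step is 2-sparse with conditional mean zero, so it cannot decrease $\mathbb EQ$. Only the last rounding changes the sum. This proves the lemma.

Put $\lambda=1-\delta$ and $\mathbf G=\mathbf A^T\mathbf A$. If $\mathbf h_{T_0^c}$ is $a$-sparse, then $\|\mathbf h\|_2\le2\epsilon/\sqrt\lambda$ and we are done. Otherwise choose $t>0$ with $\sum_{i\notin T_0}\min\{1,|h_i|/t\}=a$. Set $v_i=\operatorname{sgn}(h_i)\min\{|h_i|,t\}$ off $T_0$ and $v_i=0$ on $T_0$. Let

$$\mathbf g=\mathbf h-\mathbf v,\qquad p=\sqrt{\|\mathbf g\|_2^2+2\langle\mathbf g,\mathbf v\rangle},\qquad q=t\sqrt a.$$

Then $g_iv_i\ge0$, $\|\mathbf h\|_2^2\le p^2+q^2$ and $\|\mathbf v\|_{1,\mathbf w}\ge(a-\phi)t$.

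*Step 1) Use of the RIC and ROC.* Suppose $\mathbf g\ne\mathbf 0$, and let $Y=\langle\mathbf{Ag},\mathbf{Ah}\rangle/\|\mathbf{Ag}\|_2\le2\epsilon$. We claim that some $\beta\ge\sqrt\lambda$ satisfies

$$\|\mathbf{Ag}\|_2\le\beta p,\qquad \beta(p-\kappa q)\le Y. \tag{7}$$

Apply Lemma 2.2 to $\pi_i=|v_i|/t$ and set $V_i=t\chi_i\operatorname{sgn}(v_i)$. The vector $\mathbf V$ is $a$-sparse, has mean $\mathbf v$ and norm at most $q$, and equals $\mathbf v$ on the support of $\mathbf g$. The set $S=T_0\cup\operatorname{supp}\mathbf V$ has size at most $s$ and contains the support of $\mathbf g$.

First let $\kappa=\delta/\sqrt{1-\delta^2}$, and put $R=\|\mathbf{Ag}\|_2^2/\|\mathbf g\|_2^2\ge\lambda$. The vector $(\mathbf{Gg})_S-R\mathbf g$ is orthogonal to $\mathbf g$, and $\|(\mathbf{Gg})_S-\mathbf g\|_2\le\delta\|\mathbf g\|_2$. Hence

$$\|(\mathbf{Gg})_S-R\mathbf g\|_2^2\le\big(\delta^2-(1-R)^2\big)\|\mathbf g\|_2^2\le\kappa^2R^2\|\mathbf g\|_2^2.$$

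The last inequality is equivalent to $(R-1+\delta^2)^2\ge0$. Pairing with $\mathbf V$ and averaging gives $\langle\mathbf{Ag},\mathbf{Av}\rangle\ge R\langle\mathbf g,\mathbf v\rangle-\kappa R\|\mathbf g\|_2q$. Since $\|\mathbf g\|_2+\langle\mathbf g,\mathbf v\rangle/\|\mathbf g\|_2\ge p$, (7) holds with $\beta=\sqrt R$.

Next let $\kappa=2\theta/\lambda$. Split $O=\operatorname{supp}\mathbf g\setminus T_0$ into $O_1,O_2$ by independent fair coins. The vectors $\mathbf g_{O^c}+2\mathbf g_{O_1}$ and $\mathbf V_{O^c}+2\mathbf V_{O_2}$ have disjoint supports, and their mean squared norms are at most $2\|\mathbf g\|_2^2$ and $2q^2$. For fixed $\mathbf V$, the inner product of their images under $\mathbf A$ has mean $\sum_{i\ne j}G_{ij}g_iV_j$. As $G_{ii}\ge\lambda$, it follows that

$$\langle\mathbf{Ag},\mathbf{Av}\rangle\ge\lambda\langle\mathbf g,\mathbf v\rangle-2\theta\|\mathbf g\|_2q.$$

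Define $\beta\ge\sqrt\lambda$ by $\beta^2p^2=\|\mathbf{Ag}\|_2^2+2\lambda\langle\mathbf g,\mathbf v\rangle$. Then $Y\ge\beta p-\kappa\sqrt\lambda\,q$, and (7) follows.

*Step 2) Use of a subgradient.* Let $\eta=2E\sqrt a/(a-\phi)$. If $q\le\eta$, then either $p=0$ or (7) gives $p\le2\epsilon/\sqrt\lambda+\kappa\eta$, and (5) holds. Assume from now on that $q>\eta$.

By optimality, $\|\cdot\|_{1,\mathbf w}$ has a subgradient $\boldsymbol\zeta$ at $\mathbf x^*$ with $\langle\boldsymbol\zeta,\mathbf u-\mathbf x^*\rangle\ge0$ for all feasible $\mathbf u$. In particular $\langle\boldsymbol\zeta,\mathbf h\rangle\le0$. Let $I=\{i\notin T_0:|h_i|\le|x_i|\}$. Off $T_0\cup I$ we have $\zeta_i=w_i\operatorname{sgn}(h_i)$. Therefore

$$\langle\boldsymbol\zeta,\mathbf v\rangle\ge(a-\phi)t-2\|\mathbf v_I\|_{1,\mathbf w},\qquad-\langle\boldsymbol\zeta,\mathbf g\rangle\le\sqrt K\,p+\|\mathbf g_I\|_{1,\mathbf w}.$$

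Also $\|\mathbf v_I\|_{1,\mathbf w}+\|\mathbf g_I\|_{1,\mathbf w}\le E$, so $q>\eta$ gives $\langle\boldsymbol\zeta,\mathbf v\rangle>0$. Thus $\mathbf g\neq\mathbf 0$ and $\mu:=-\langle\boldsymbol\zeta,\mathbf v\rangle/\langle\boldsymbol\zeta,\mathbf g\rangle$ lies in $(0,1]$. The two inequalities then yield $q\le\gamma\mu p+\eta$.

Set $Z=\min\{(1-\mu)\|\mathbf{Ag}\|_2,Y_+\}$ and $W=Y_+-Z$. By (7),

$$p-Z/\beta\le W/\beta+\kappa q,\qquad q\le\gamma(p-Z/\beta)+\eta. \tag{8}$$

*Step 3) Position of the residual.* We show that

$$(Z+3W)^2+(3W)^2\le4\epsilon^2. \tag{9}$$

This is clear if $W=0$. If $W>0$, then $\mathbf{Ah}\ne\mathbf 0$, so the midpoint of $\mathbf x$ and $\mathbf x^*$ is strictly feasible. Since $\boldsymbol\zeta\ne\mathbf 0$, the Lagrange multiplier rule shows that $\mathbf r=\mathbf y-\mathbf{Ax}^*$ has norm $\epsilon$ and that $\boldsymbol\zeta$ is a positive multiple of $\mathbf A^T\mathbf r$. Hence $\langle\mathbf r,\mathbf{Ah}\rangle=(1-\mu)\langle\mathbf r,\mathbf{Ag}\rangle$.

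Rescale so that $\epsilon=1$. Let $-r_1<0$ be the component of $\mathbf r$ along $\mathbf{Ag}$, and put $r_2=\sqrt{1-r_1^2}$. Then $\langle\mathbf r,\mathbf{Ah}\rangle=-r_1Z$. The component of $\mathbf{Ah}$ along $\mathbf{Ag}$ is $Z+W$, so the parts of $\mathbf r$ and $\mathbf{Ah}$ orthogonal to $\mathbf{Ag}$ have inner product $r_1W>0$. From $\|\mathbf r+\mathbf{Ah}\|_2=\|\mathbf e\|_2\le1$ we obtain

$$(Z+W)^2+r_1^2W^2/r_2^2\le\|\mathbf{Ah}\|_2^2\le2r_1Z\le(2-r_2^2)Z.$$

Thus $Z>0$. Since $W^2/r_2^2+r_2^2Z\ge2W\sqrt Z$, we get $Z^2+2ZW+2W\sqrt Z\le2Z$. With $z=\sqrt Z$, this gives $z^2\le2$ and $W\le z(2-z^2)/(2+2z)$. Consequently,

$$4-(Z+3W)^2-9W^2\ge\frac{2-z^2}{(1+z)^2}\Big[2z(z-1)^2(z+2)+\tfrac12(2-z^2)^2+z^2(2-z)\Big]\ge0.$$

*Step 4) Conclusion.* Solving (8) gives

$$p\le\frac Z\beta+\frac{W/\beta+\kappa\eta}{1-\kappa\gamma},\qquad q\le\frac{\gamma W/\beta+\eta}{1-\kappa\gamma}.$$

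Now (5) follows from (9), $\gamma\le1$, $\beta\ge\sqrt\lambda$ and the triangle inequality in $\mathbb R^2$. ■

Our second bound does not require $\gamma\le1$. Fix $\delta\in(0,1)$ and put $\omega=2\delta/(1+\delta)$. Let $\sigma_i=w_i$ on $T_0$ and $\sigma_i=-w_i$ elsewhere. For $0<\xi<1$ and $\rho>0$, define

$$L=2-\xi+\rho,\qquad F=2-\xi-\omega L,\qquad f(\sigma)=(1+\sigma)(2-\xi+\xi\sigma)+\frac{(\sigma-\rho)_+^2}{\rho},$$

$$B_j=jL-\sum_if(\sigma_i)=jL-(k-\alpha l)f(1)-\alpha lf(w)-(1-\alpha)lf(-w),$$

$$\Phi_j(\xi,\rho)=\frac{4\epsilon^2}{(1+\delta)\xi F}+\frac{4(1-\xi F)E^2}{FB_j}.$$

Let $\mathcal E_j$ be the infimum of $\sqrt{\Phi_j}$ over the pairs with $F>0$ and $B_j>0$. It is $\infty$ if there are none.

**Theorem 2.3:** Suppose $2\le s\le n$ and $\delta_s\le\delta$. Let $J\in\{1,\dots,4\}$ be the number of distinct values below $\rho$ among $-1,\sigma_1,\dots,\sigma_n$, and put $j=s+1-J$. If $F>0$ and $B_j>0$, then every descent point satisfies

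$$\|\mathbf x-\mathbf x^*\|_2^2\le\Phi_j(\xi,\rho).$$

In particular, $\|\mathbf x-\mathbf x^*\|_2\le\mathcal E_{s-3}$.

For $w=1$ and $\rho\le1$ we have $j=s$ and $B_j=(s-k)L-k(\xi+1/\rho)$. For $\epsilon=0$, letting $\xi\to0$ gives $C_2=2/\sqrt{FB_j}$.

*Proof:* The form $Q(\mathbf u)=\|\mathbf u\|_2^2-\|\mathbf{Au}\|_2^2/(1+\delta)$ is at most $\|\mathbf u\|_2^2$ for all $\mathbf u$. On $s$-sparse vectors it lies in $[0,\omega\|\mathbf u\|_2^2]$. Define $\nu,\tau\in(0,1)$ by

$$\nu^2=1-\xi F=(1-\xi)^2+\xi\omega L,\qquad\tau=(1-\xi)/\nu.$$

By (4), it suffices to prove that every $\mathbf h$ satisfies

$$Q(\mathbf h)\le\nu^2\left(\|\mathbf h\|_2^2+\xi D(\mathbf h)_+^2/B_j\right). \tag{10}$$

By continuity we may assume that $\mathbf h$ has no zero entry.

Let $r(\sigma)=(1-\xi)/(1+\xi\sigma)\in(0,1]$ and $c(\sigma)=1-(1-\xi)r(\sigma)>0$. Given $t>0$, call $i$ *light* if $\sigma_i<\rho$ and $c(\sigma_i)|h_i|<tL$. Set

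$$(r_i,\pi_i)=\begin{cases}\big(r(\sigma_i),\ c(\sigma_i)|h_i|/(tL)\big),&i\text{ light},\\ \big(r(\rho),\ 1\big),&\text{otherwise}.\end{cases}$$

The sum $\sum\pi_i$ is continuous in $t$. It equals $n$ for small $t$ and tends to $|\{i:\sigma_i\ge\rho\}|$ as $t\to\infty$. This limit is less than $j$, because $B_j>0$, $f\ge0$ on $[-1,1]$, and

$$f(\sigma)=L+\sigma^2(\xi+1/\rho)\quad\text{for }\sigma\ge\rho. \tag{11}$$

Fix $t$ with $\sum\pi_i=j$. Put $u_i=\nu r_ih_i$, $\mathbf p=\mathbf h-\tau\mathbf u$ and $\mathbf q=\mathbf u-\tau\mathbf h$.

Group the light indices by the value of $\sigma_i$. There are at most $J$ groups. On each group $\mathbf q=d\,\mathbf p$, with a constant $d=(\nu r_i-\tau)/(1-\tau\nu r_i)\in[-1,1]$. Apply Lemma 2.2 independently to the groups, and set $\chi_i=1$ elsewhere. At most $j+J-1=s$ indices are selected.

Let $\tilde p_i=\chi_ip_i/\pi_i$ and $\tilde q_i=\chi_iq_i/\pi_i$. By independence, $\mathbb EQ(\tilde{\mathbf p})-Q(\mathbf p)$ is a sum of one term per group, and each term is nonnegative by Lemma 2.2. The difference $\mathbb EQ(\tilde{\mathbf q})-Q(\mathbf q)$ is the same sum with each term multiplied by its $d^2\le1$. Hence

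$$(1-\tau^2)\big(Q(\mathbf h)-Q(\mathbf u)\big)=Q(\mathbf p)-Q(\mathbf q)\le\mathbb EQ(\tilde{\mathbf p})-\mathbb EQ(\tilde{\mathbf q})\le\omega\sum_i\frac{p_i^2}{\pi_i}.$$

Using $Q(\mathbf u)\le\|\mathbf u\|_2^2$ and $1-\tau^2=\xi\omega L/\nu^2$, we obtain

$$\frac{\xi}{\nu^2}Q(\mathbf h)\le\sum_i\left(\xi r_i^2h_i^2+\frac{p_i^2}{L\pi_i}\right). \tag{12}$$

We next show that, for each $i$, with $x=|h_i|$ and $\sigma=\sigma_i$,

$$\Delta:=\xi(1-r_i^2)x^2-\frac{(1-(1-\xi)r_i)^2x^2}{L\pi_i}-t^2L\pi_i-2\xi t\sigma x\ \ge\ -t^2f(\sigma). \tag{13}$$

*Case 1) $i$ is light.* Substitution gives $\Delta=(1-r_i^2)\big(\xi x^2-2t(1+\xi\sigma)x\big)$. This is at least $-t^2\big((1+\xi\sigma)^2-(1-\xi)^2\big)/\xi=-t^2f(\sigma)$.

*Case 2) $i$ is not light.* For $\pi_i=1$, the choice $r_i=r(\rho)$ maximizes $\Delta$ and gives

$$\Delta=\frac{\xi^2\rho}{1+\xi\rho}x^2-2\xi t\sigma x-t^2L.$$

If $\sigma\ge\rho$, the minimum over $x$ is $-t^2f(\sigma)$ by (11). If $\sigma<\rho$, then

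$$x\ge x_0:=tL/c(\sigma)\ge tL/c(\rho)=t(1+\xi\rho)/\xi,$$

and the parabola increases on $[x_0,\infty)$. Its value at $x_0$ is at least the value obtained there with $r_i=r(\sigma)$. The computation of Case 1 bounds that value below by $-t^2f(\sigma)$.

Summing (13) shows that the right side of (12) is at most $\xi\|\mathbf h\|_2^2+2\xi tD(\mathbf h)-t^2B_j$. Maximizing this expression over $t>0$ gives (10). ■

## III. Discussion

We first show that $C_1=2/\sqrt{1-\delta}$ is optimal under (6). The matrix $\mathbf A=\sqrt{1-\delta}\,\mathbf I$ has RIC $\delta$ and ROC $0$. Let $\mathbf x$ have one large positive entry, at an index of $T_0$ with positive weight. Let $\mathbf e$ equal $-\epsilon$ at that index and $0$ elsewhere. The solution of (2) lowers this entry by exactly $2\epsilon/\sqrt{1-\delta}$. A direct sum with any wide matrix obeying the same RIC and ROC bounds gives an underdetermined example.

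Theorem 2.3 has the following converse.

**Theorem 3.1:** Let $s\ge k+(1-\alpha)l$, $0<\delta<1$ and $\epsilon,E\ge0$. For each finite $C\le\mathcal E_{s+2}$, there is an instance with the given $k,l,\alpha,w,\epsilon,E$ and $\delta_s\le\delta$ that has a descent point with $\|\mathbf x-\mathbf x^*\|_2\ge C$. If $\epsilon=0$, this point can be taken to solve (2).

*Proof:* Write $B=B_{s+2}$ and $\Omega=T_0\cup T$, so that $|\Omega|\le s$. We also use the formulas for $F$, $B$ and $\Phi_{s+2}$ at $\xi=0,1$ where they make sense. For $\rho>0$, put $z_i=\max\{1,\sigma_i/\rho\}$ on $\Omega$ and $S=\sum_\Omega(z_i^2-1)$. Define the real number $N>2$ by

$$\omega(|\Omega|+S+N)=s+2+S.$$

In $\mathbb R^{|\Omega|+1}$, let $\hat{\mathbf z}=(\mathbf z_\Omega,\sqrt N)$ and $\hat{\boldsymbol\sigma}=(\boldsymbol\sigma_\Omega,-\sqrt N)$. Set $P=\|\hat{\mathbf z}\|_2^2$, $X=\langle\hat{\mathbf z},\hat{\boldsymbol\sigma}\rangle$ and $Y=\|\hat{\boldsymbol\sigma}\|_2^2$.

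We have $f(\sigma_i)=(2-\xi)z_i^2+2z_i\sigma_i+\xi\sigma_i^2-L(z_i^2-1)$. Differentiating the definition of $B$ gives

$$\partial_\rho B=s+2+S=\omega P,\qquad \partial_\xi B=\sum_\Omega(1-\sigma_i^2)-s-2=(1-\omega)P-Y<0.$$

In the coordinates $(\xi,F)$, these facts read

$$B=-FP-2X-\xi Y,\qquad dB=-P\,dF-Y\,d\xi. \tag{14}$$

We seek $\rho$ and a nonnegative vector $\hat{\mathbf h}$ such that

$$\|\hat{\mathbf h}\|_2\ge C,\qquad-\langle\hat{\boldsymbol\sigma},\hat{\mathbf h}\rangle\le2E,\qquad\|\hat{\mathbf h}\|_2^2-\frac{\langle\hat{\mathbf h},\hat{\mathbf z}\rangle^2}{P}\le\frac{4\epsilon^2}{1+\delta}. \tag{15}$$

At $\xi=0$ and $\rho=(1-\delta)/\delta$ we have $F=0$ and $B=-2X$. If $X\ge0$ there, a large multiple of $\hat{\mathbf z}$ satisfies (15). Otherwise $F,B>0$ at some nearby points, both with $\xi=0$ and with $\xi>0$. Since $K>0$, the conditions $F,B>0$ confine $\rho$ to a compact subset of $(0,\infty)$.

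*Case 1) $\epsilon=0$.* Maximize $FB$ over these $\rho$ at $\xi=0$. By (14), the maximizer has $B=FP=-X$. The vector $\hat{\mathbf h}=2E\hat{\mathbf z}/B$ has squared norm $4E^2/(FB)\ge\mathcal E_{s+2}^2$ and satisfies (15).

*Case 2) $\epsilon>0$.* Suppose first that $E>0$. Then $\Phi_{s+2}$ diverges as $\xi$, $F$ or $B$ tends to $0$, so it attains a minimum $R$ with $0<\xi\le1$. There the function $\Psi=\xi F(\Phi_{s+2}-R)$ attains its minimum $0$. Put $t=2E/B$ and $\nu^2=1-\xi F$. By (14), the equation $\partial_F\Psi=0$ gives

$$R=t^2(\nu^2P-\xi B),\qquad\text{and then}\qquad\partial_\xi\Psi=t^2\nu^2(B+\xi Y-FP).$$

At $\xi=1$ this derivative is positive, since $Y>(1-\omega)P>FP$. So the minimizer has $\xi<1$. Hence $B=FP-\xi Y$ and $X=-FP$.

Take $\hat{\mathbf h}=t(\hat{\mathbf z}+\xi\hat{\boldsymbol\sigma})$. Then $\|\hat{\mathbf h}\|_2^2=R$, $-\langle\hat{\boldsymbol\sigma},\hat{\mathbf h}\rangle=2E$ and $\langle\hat{\mathbf h},\hat{\mathbf z}\rangle=t\nu^2P$. The left side of the last inequality in (15) equals $\xi FR-\xi\nu^2t^2B=4\epsilon^2/(1+\delta)$. For $E=0$, let $E\downarrow0$ and take a convergent subsequence of $(\rho,\hat{\mathbf h})$.

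We now build the matrix. Write $N=N_0+d$ with $N_0$ a nonnegative integer and $2\le d<3$, and let $0\le\psi\le d/2$. Map the last coordinate axis isometrically onto the direction

$$\big(1,\dots,1,\psi,\sqrt{d-\psi^2}\big)/\sqrt N\in\mathbb R^{N_0+2}.$$

Let $\mathbf z,\mathbf h$ be the images of $\hat{\mathbf z},\hat{\mathbf h}$. This unit vector has ℓ₁-norm at most $\sqrt N$, since $\sqrt{2d}\le d$. Thus $D(\mathbf h)\le-\langle\hat{\boldsymbol\sigma},\hat{\mathbf h}\rangle\le2E$. Also $\sum(z_i^2-1)_+\le S+2$, so any $s$ entries of $\mathbf z$ have squared norm at most $\omega P$.

Let the rows of $\mathbf A/\sqrt{1+\delta}$ be an orthonormal basis of $\mathbf z^\perp$. Then $\delta_s\le\delta$ and $\|\mathbf{Ah}\|_2\le2\epsilon$. Set $x_i=-\|\mathbf h\|_\infty$ on $T_0$ and $\mathbf e=\mathbf{Ah}/2$.

If $\epsilon>0$, set $\mathbf x_{T_0^c}=-c\,\mathbf h_{T_0^c}$, where $c\in[0,1/2]$ satisfies $2c\|\mathbf h_{T_0^c}\|_{1,\mathbf w}=D(\mathbf h)_+$. Then $\|\mathbf x_{T_0^c}\|_{1,\mathbf w}\le E$, and $\mathbf x+\mathbf h$ is a descent point.

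If $\epsilon=0$, then $\mathbf h=t\mathbf z$ with $t(-X)_+\le2E$. The indices in $T\setminus T_0$ and the first $N_0$ new indices have $z_i=1$. Among them choose a maximal set $I$ of total weight at most $(-X)_+/2$, and let $\psi$ be the shortfall. If some index is omitted, then $\psi<1$. Otherwise $\psi\le d/2$, because $-X\le w|T\setminus T_0|+N_0+d$.

Add the coordinate carrying $\psi$ to $I$, and set $\mathbf x_{T_0^c}=-\mathbf h_I$. This vector has weighted norm $t(-X)_+/2\le E$. The feasible set is the line $\{\mathbf x+c\mathbf h\}$ when $\mathbf h\neq\mathbf 0$, and the case $\mathbf h=\mathbf 0$ is trivial. On $0<c<1$ the objective has slope $D(\mathbf h)-2\|\mathbf h_I\|_{1,\mathbf w}\le0$. Being convex and coercive, it has a minimizer with $c\ge1$. ■

We now compare these results with earlier ones.

1) For $s\ge\max\{2,|T_0\cup T|\}$, the worst error of a descent point lies between $\mathcal E_{s+2}$ and $\mathcal E_{s-3}$. The proofs in [2]–[4] and [6] use no property of the solution beyond (4). No argument of that kind can give an RIC bound below $\mathcal E_{s+2}$. For $\epsilon=0$, no argument at all can.

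2) Under (6) with $\gamma\le1$, the constant $C_1$ in (3) exceeds the optimal one by a factor of at least $\sqrt{(1+\gamma_0^2)(1+\delta)/(1-\delta)}$.

3) For $w=1$ and $s=tk$ with $t\ge2$, Theorem 2.1 applies throughout the sharp range $\delta<\sqrt{1-1/t}$ of [4]. For $t=2$, its noise constant is optimal up to $\delta=2/\sqrt{13}\approx0.555$.

The table gives rounded values in two settings, using the RIC only.

| Setting | Earlier $(C_1,C_2)$ | Theorem 2.1 | $C_2$ from Theorem 2.3, $\epsilon=0$ |
|---|---|---|---|
| $w=1$, $s=2k$, $\delta=0.5$ | $(11.8,\ 7.61/\sqrt k)$ [4] | $(2.83,\ 5.46/\sqrt k)$ | $3.93/\sqrt k$ at $\rho=2/3$ |
| $k=l=100$, $\alpha=0.8$, $w=0.5$, $s=400$, $\delta=0.8$ | $(32.8,\ 0.97)$ [6] | $(4.47,\ 0.40)$ | $0.348$ at $\rho=0.13$ |

Both new values of $C_1$ are optimal. In the second setting, the construction in Theorem 3.1 shows that $C_2\ge0.344$ is necessary.

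## IV. Extensions

The theorem of [3] assumes $(1-\alpha)l\le a$ and $b\le4a$. Its coefficient is

$$\gamma_0=\frac{w\sqrt k+(1-w)\sqrt u}{\sqrt b},$$

where $u=k-\alpha l$ if $b\le2wa$, and $u=k+l-2\alpha l$ otherwise. The following simpler refinement covers this whole range. It uses a projection step as in [12] and a norm inequality of the type in [13].

**Theorem 4.1:** Let $a,b$ be positive integers, $\delta=\delta_{k+a}$ and $\theta=\theta_{k+a,b}$. Put

$$\gamma_*=\sqrt{\big(K+(b/4+\phi-a)_+^2/a\big)/b}.$$

If $\delta+\gamma_*\theta<1$, every descent point has error at most $C_1\epsilon+C_2E$, with the constants (3) modified by replacing $\gamma_0$ by $\gamma_*$ and $1+\delta$ by $1-\delta$. Under the assumptions of [3], $\gamma_*\le\gamma_0$.

*Proof:* Let $H$ consist of $T_0$ and the indices of the $a$ largest entries of $\mathbf h_{T_0^c}$ in magnitude. Let $t$ be the smallest of these $a$ magnitudes. Put $p=\|\mathbf h_H\|_2$ and $M=\|\mathbf h_{H^c}\|_1$. By (4), $M+(a-\phi)t\le\sqrt K\|\mathbf h_{T_0}\|_2+2E$. The Cauchy–Schwarz inequality then gives

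$$q:=(M+bt/4)/\sqrt b\le\gamma_*p+2E/\sqrt b.$$

If $M>0$, apply Lemma 2.2 on $H^c$ with $\pi_i=|h_i|/\max\{t,M/b\}$. This writes $\mathbf h_{H^c}$ as the mean of a $b$-sparse vector supported off $H$, whose mean squared norm is $\max\{tM,M^2/b\}\le q^2$. Hence $\|\mathbf h_{H^c}\|_2\le q$ and

$$\|\mathbf{Ah}_H\|_2^2\le2\epsilon\|\mathbf{Ah}_H\|_2+\theta pq.$$

Both bounds also hold when $M=0$. Since $\|\mathbf{Ah}_H\|_2\ge\sqrt{1-\delta}\,p$, we get $(1-\delta)p\le2\sqrt{1-\delta}\,\epsilon+\theta q$. Solving for $p$ and using $\|\mathbf h\|_2\le\sqrt{1+\gamma_*^2}\,p+2E/\sqrt b$ proves the bound.

Under the assumptions of [3], $b\le2wa$ implies $b\gamma_*^2=K\le b\gamma_0^2$. In the other case,

$$b\gamma_*^2\le K+\phi^2/a\le K+(1-w)^2(1-\alpha)l\le b\gamma_0^2.\qquad\blacksquare$$

For $\mathbf e\sim N(0,\varsigma^2\mathbf I_m)$ and $t>0$, we have $\|\mathbf e\|_2^2\le\varsigma^2(m+2\sqrt{mt}+2t)$ with probability at least $1-e^{-t}$ [14].

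**Corollary 4.2:** For this noise, solve (2) with $\epsilon=\varsigma\sqrt{m+2\sqrt{mt}+2t}$. Under their respective hypotheses, the bounds of Theorems 2.1, 2.3 and 4.1 hold with probability at least $1-e^{-t}$.

## V. Conclusions

We found the optimal noise constant of weighted ℓ₁-minimization under (6) with $\gamma\le1$. For orders at least $|T_0\cup T|$, we also found the optimal noiseless constant for a given RIC, up to a shift of five in the order. These are separate statements. The exact error of minimizers when both $\epsilon$ and $E$ are positive remains open, as does the optimal $C_1$ outside our range. Our lower bounds do not impose unit columns.
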